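# Seeding with Fewer Edge Queries as the Budget Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner must choose $k$ seeds for an independent cascade with probability $p$ on an unknown undirected network of $n$ nodes, and pays for each edge that is queried. Eckles, Esfandiari, Mossel and Rahimian obtain expected spread $(1-1/e)\mathsf{OPT}-\epsilon n$ with $O_\epsilon(pn^2\log^4 n+\sqrt{kp}\,n^{1.5}\log^{5.5}n+kn\log^{3.5}n)$ queries. We obtain the same guarantee with $O_\epsilon(pn^2/k+n\log(en/k))$ queries. The first term has no logarithmic factor and decreases with the number of seeds. We prove a lower bound of $\Omega(pn^2/k)$ for all $k$ up to a constant fraction of $pn$, which determines the query complexity up to a constant factor when $k$ is at most a constant fraction of $pn/\log(e/p)$. Finally, on every graph, $k$ uniformly random seeds come within $10k^{1/3}n^{2/3}+6pn^2/k$ of the optimum. Thus no queries are needed when $pn\ll k\ll n$.

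## 1. Introduction

A campaign that relies on word of mouth has two expenses: recruiting the first adopters, and learning enough about the social network to choose them well. Classical influence maximization (Kempe et al. 2003) accounts only for the first. Eckles et al. (2022) introduced a model that accounts for the second, in which each revealed entry of a contact list is charged as one query. Their main theorem gives a seeding guarantee on arbitrary graphs with a query bound whose leading term is $pn^2\log^4 n$.

They also prove a lower bound of order $pn^2$, but their hard instance has a single seed. This leaves open how the need for information depends on the budget. Their upper bound increases with $k$. We show that the true cost falls in proportion to $1/k$ over a wide range, and that it drops to zero once $k$ is well above $pn$ and well below $n$.

Section 2 sets up the problem. Section 3 presents the algorithm and the lower bound. Section 4 identifies budgets at which network information has almost no value, and Section 5 lists what remains open. Proofs are collected in Appendix A.

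### 1.1. Main contributions

Write $\mathsf{OPT}$ for the largest expected spread of $k$ seeds. Our main result (Theorem 1) improves Theorem 7 of Eckles et al. (2022) for all values of $k$ and $p$.

**Seeding with fewer edge queries.** *A polynomial-time algorithm achieves expected spread at least $(1-1/e)\mathsf{OPT}-\epsilon n$ with $O_\epsilon(pn^2/k+n\log(en/k))$ expected edge queries.*

The term $pn^2\log^4n$ is reduced by a factor of $k\log^4 n$. For example, with constant $p$ and $k=\sqrt n$, the cost falls from $n^2\log^4n$ to $n^{3/2}$. The new first term is optimal (Theorem 2).

**Hardness with many seeds.** *For fixed $\mu>0$, small $\epsilon$ and $k\le c_\mu pn$, a guarantee of $\mu\,\mathsf{OPT}-\epsilon n$ requires $\Omega(pn^2/k)$ expected edge queries.*

The restriction on $k$ reflects a real change in the problem (Theorem 3).

**Seeding without queries.** *On every graph, $k$ uniformly random seeds have expected spread at least $\mathsf{OPT}-10k^{1/3}n^{2/3}-6pn^2/k$.*

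The algorithm uses logarithmically many simulations of the cascade. A single simulation from scratch can already cost order $pn^2/k$, so the simulations must share data, and sharing risks overfitting. We first spend $O(n)$ new queries per simulation to attach nodes to components of size comparable to their degrees. Stored edges are used only between nodes attached in this way. Expensive edges then join only a small number of components, and a few stored copies of them suffice.

### 1.2. Related work

We take from Eckles et al. (2022) the query model, the idea of hard instances made of rewired cliques, and the use of a few random seeds to cover large components. They credit the last idea to Bateni et al. (2017). Wilder et al. (2018) seed unknown networks drawn from stochastic block models, and Alimohammadi et al. (2022) estimate outbreaks from local queries under an expansion assumption. Our results make no structural assumption on the graph.

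Reverse influence sampling (Borgs et al. 2014) underlies the fastest algorithms for known networks. Seddighin (2026) and Zhang (2026) recently removed the factor $k$ from its running time. Zhang's bound is $O_\epsilon((m+n)\log(en/k))$ for a graph with $m$ edges. These algorithms handle directed graphs and have no additive loss, but their bounds are at least quadratic on dense graphs. Even with $m$ replaced by $pm$, the resulting bound would exceed $pn^2/k$ by a factor of $k\log(en/k)$.

Akbarpour et al. (2018) show that, in large classes of random networks, a few extra random seeds make up for the lack of targeting. Theorem 3 is a statement of this kind for every graph, with no extra seeds. The quantity $k^{1/3}n^{2/3}$ also appears in Lemonnier et al. (2018), as a bound on total influence under a spectral condition. Here it is part of an unconditional bound on the gain from targeting.

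Several of our tools have known origins. Using fewer samples at more expensive levels is the principle of multilevel Monte Carlo (Giles 2008). We optimize a concave relaxation of coverage, as Karimi et al. (2017) do, using multiplicative weights (Freund and Schapire 1997). Lemma 4 combines stochastic domination in the manner of Holley (1974) with the decision tree argument of O'Donnell and Servedio (2007). Lemma 7 adapts the trifurcation count of Burton and Keane (1989). We prove the versions that we need.

## 2. Problem setup and preliminary results

Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$, and let $0<p\le1$ and $1\le k\le n$. A *$p$-sample* of a set contains each element independently with probability $p$. Let $G_p$ be the graph formed by a $p$-sample of $E$. The influence $\Gamma(S)$ is the expected number of nodes whose component in $G_p$ meets $S$, and $\mathsf{OPT}=\max_{|S|=k}\Gamma(S)$. Logarithms are natural unless a base is shown.

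As in Eckles et al. (2022), the algorithm knows $p$ and the degrees $d_v$. An *edge query* $(v,i)$ returns the $i$-th entry of the adjacency list of $v$. To *probe* $v$ is to query a $p$-sample of its list, at expected cost $pd_v$. Charging for degrees would add only $n$ queries to our algorithm.

Given $0<\epsilon\le1$, put $\delta=\epsilon/4$, and let $\tau$ be the least power of two with $\tau\ge n\log(1/\delta)/(\delta k)$. Set

$$
\kappa=\frac{k\tau}{n},\qquad T=\Big\lceil\frac{784\kappa}{\delta^2}\Big\rceil,\qquad R=\Big\lceil\frac{\kappa\log(en/k)}{\delta^2}\Big\rceil,\qquad \eta=\frac{\delta}{\kappa n}. \tag{1}
$$

Then $5\le\kappa\le2\delta^{-1}\log(1/\delta)$.

A component is *large* if it has at least $\tau$ nodes, and *small* otherwise. For a graph $H$ on $V$, let $X(S,H)$ count the nodes whose component in $H$ is large or meets $S$. Define

$$\Gamma_\tau(S)=\mathbb E\,X(S,G_p)\ \ge\ \Gamma(S).$$

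This objective gives credit for every large component. The first lemma shows that almost all of that credit can be collected.

**Lemma 1 (Bounding the truncation loss).** *Let $S'=\{u_1,\dots,u_k\}$, with repetitions allowed. Obtain $S$ by replacing each $u_i$, independently with probability $\delta$, by a uniformly random node. Then $\mathbb E\,\Gamma(S)\ge\Gamma_\tau(S')-\delta n$.*

## 3. Approximation guarantees with fewer edge queries

The algorithm has three parts. STORE collects edge samples once. SIMULATE combines stored samples with $O(n)$ new queries to produce a graph. SELECT chooses seeds from $R$ such graphs.

### 3.1. Storing edge samples by degree

Put $J=\log_2(2\tau)$ and $s_j=2^{-j}\tau$ for $0\le j\le J$. Partition the non-isolated nodes into levels:

$$V_0=\{v:d_v\ge2s_0\},\qquad V_j=\{v:2s_j\le d_v<4s_j\}\quad(1\le j\le J).$$

The *owner* of an edge is its endpoint of smaller degree, with ties broken by label. Let $E_j$ be the set of edges owned by nodes of $V_j$. Both endpoints of an edge in $E_j$ lie in $V_0\cup\dots\cup V_j$.

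> **Algorithm 1: STORE.** For $j=1,\dots,J$ and $i=1,\dots,T_j$, where $T_j=2^jT$, probe every node of $V_j$. Let $A_j^i$ be the set of edges revealed by their owners in this round of probes.

The sets $A_j^i$ are independent, and $A_j^i$ is a $p$-sample of $E_j$. A node is probed less often the higher its degree, so each node receives at most $4Tp\tau$ queries in expectation. Nothing is stored for $E_0$.

### 3.2. Simulating cascades from stored samples

> **Algorithm 2: SIMULATE$(A_1,\dots,A_J)$**, where $A_j\subseteq E_j$.
>
> 1. Start with the empty graph $F$ on $V$, and process the non-isolated nodes in order. For $v\in V_j$, run a Poisson clock of rate $d_v$ from time zero. At each tick, query a uniformly random entry of the list of $v$ and add that edge to $F$. Stop as soon as the component of $v$ in $F$ has at least $s_j$ nodes, possibly at time zero, and call $v$ *anchored*. If this has not happened by time $p/2$, stop and call $v$ *free*. Let $t_v$ be the stopping time.
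> 2. Probe every free node. Put a revealed edge in a set $D$ if its other endpoint is anchored or has a larger label.
> 3. Add to $D$ every edge of $A_1\cup\dots\cup A_J$ with two anchored endpoints.
> 4. Keep each $uv\in D$ independently with probability $r_{uv}/p$, where $r_{uv}=1-(1-p)e^{t_u+t_v}$. Return the graph $H$ consisting of $F$ and the kept edges.

Since $0\le t_u+t_v\le p$ and $(1-p)e^p\le1$, we have $0\le r_{uv}\le p$. Step 4 corrects for the chance that an edge already had in step 1, and this correction leaves no bias.

**Lemma 2 (Exactness of the simulation).** *If $A_1,\dots,A_J$ are independent $p$-samples of $E_1,\dots,E_J$, then $\mathbb E\,X(S,H)=\Gamma_\tau(S)$ for every $S$.*

The simulation is cheap because each query in step 1 merges two components with probability at least one half.

**Lemma 3 (Bounding the number of queries).** *In expectation, STORE makes at most $4Tp\tau n$ queries and each call to SIMULATE makes at most $6n$.*

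### 3.3. Bounding the loss from reuse

A *stored simulation* is the output of SIMULATE when each $A_j$ is chosen independently and uniformly from $A_j^1,\dots,A_j^{T_j}$. For a stored simulation $H$, define

$$\widetilde\Gamma(S)=\mathbb E\big[X(S,H)\mid\text{the output of STORE}\big].$$

We need to show that $\widetilde\Gamma$ does not overvalue any seed set by much. A union bound over all seed sets would cost a factor of $\log(n/k)$. However, the stored edges used at level $j$ join components with at least $s_j$ nodes. There are at most $2^jk$ such components, so this level can distinguish only $e^{O(jk)}$ kinds of seed set. We combine that count with the following concentration bound. Its dependence on $\sqrt M$, rather than $M$, makes the errors summable over levels.

**Lemma 4 (Bounding the fluctuations at one level).** *Fix a set $S$, a graph $B$ on $V$ and a positive integer $M$. Let $E'$ be a set of edges whose endpoints all lie in components of $B$ with at least $\tau/M$ nodes. If $A$ is a $p$-sample of $E'$ and $Y=X(S,B\cup A)$, then*

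$$\log\mathbb E\,e^{\theta(Y-\mathbb EY)}\le\tfrac12\theta^2n\tau\sqrt M\qquad\text{for all }\theta\ge0.$$

**Lemma 5 (Bounding the reuse loss).** *With the parameters in (1),*

$$\mathbb E\max_{|S|\le k}\big(\widetilde\Gamma(S)-\Gamma_\tau(S)\big)\le\delta n.$$

### 3.4. Influence maximization on the simulated graphs

For a probability distribution $\pi$ on $V$, define

$$\phi_H(\pi)=\sum_{C\text{ large}}|C|+\sum_{C\text{ small}}|C|\big(1-(1-\pi(C))^k\big),$$

where the sums run over components of $H$. This is the mean of $X(S,H)$ when $S$ consists of $k$ independent draws from $\pi$, and it is concave in $\pi$. Its partial derivative at $v$ is $k|C|(1-\pi(C))^{k-1}$ if $v$ lies in a small component $C$, and zero otherwise.

> **Algorithm 3: SELECT.**
>
> 1. Run STORE, and let $\pi_1$ be uniform on $V$.
> 2. For $r=1,\dots,R$, generate a new stored simulation $H_r$. Put $g_r=\nabla\phi_{H_r}(\pi_r)$, and let $\pi_{r+1}(v)$ be proportional to $\pi_r(v)e^{\eta g_r(v)}$.
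> 3. Choose $r$ uniformly from $\{1,\dots,R\}$, and let $S'$ consist of $k$ independent draws from $\pi_r$.
> 4. Apply the replacement of Lemma 1, add arbitrary nodes until there are $k$ distinct seeds, and return them.

**Lemma 6 (Bounding the optimization loss).** *If $\pi^\star$ is uniform on a set of $k$ nodes, then for every sequence $H_1,\dots,H_R$,*

$$\frac1R\sum_{r=1}^R\big(\phi_{H_r}(\pi^\star)-\phi_{H_r}(\pi_r)\big)\le2\delta n.$$

Adding the three losses gives our main result.

**Theorem 1.** *For every graph $G$ and all $0<p\le1$, $1\le k\le n$ and $0<\epsilon\le1$, SELECT returns a set $S$ of $k$ seeds with*

$$\mathbb E\,\Gamma(S)\ge\big(1-(1-1/k)^k\big)\mathsf{OPT}-\epsilon n\ge(1-1/e)\mathsf{OPT}-\epsilon n.$$

*Its expected number of edge queries is*

$$O\left(\frac{\log^2(4/\epsilon)}{\epsilon^4}\cdot\frac{pn^2}{k}+\frac{\log(4/\epsilon)}{\epsilon^3}\cdot n\log\frac{en}{k}\right).$$

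*With unit-cost real arithmetic, its expected running time is $O_\epsilon\big((pn^2/k+n\log n)\log(en/k)\big)$.*

### 3.5. Lower-bounding the number of edge queries

Our hard instance hides $k$ rings of cliques among a larger number of isolated cliques. Each clique has order $n/k$ nodes, and only order $1/p$ of its edges are rewired to form the ring. Finding one ring takes order $p(n/k)^2$ queries, and a good seed set must find a constant fraction of them.

**Theorem 2.** *For every $0<\mu\le1$ there is $c_\mu>0$ with the following property. Let $0\le\epsilon\le(\mu/65)^2$ and $1\le k\le c_\mu pn$. Any adaptive randomized algorithm that achieves expected spread at least $\mu\,\mathsf{OPT}-\epsilon n$ on all $n$-node graphs makes at least $c_\mu pn^2/k$ expected edge queries on one of them.*

## 4. The value of network information with many seeds

Targeting helps only through components of intermediate size. Components much smaller than $n/k$ contribute little even when seeded, and components much larger than $n/k$ are found by random seeds. When $p$ is small, few nodes lie in between, whatever the graph. Write $C(v)$ for the component of $v$ in $G_p$.

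**Lemma 7 (Bounding the intermediate components).** *For every graph and all real $s\ge1$ and $t\ge0$,*

$$a(s,t):=\frac1n\sum_{v\in V}\mathbb P\big(s\le|C(v)|\le t\big)\le\frac9{\sqrt s}+6pt.$$

The idea is that a node attaches to any one piece of size at most $t$ with probability at most $pt$. If it often attaches to some sizable piece, there must be many candidates, and it often attaches to three. But few nodes of any graph can separate three sizable pieces.

**Theorem 3.** *For every graph $G$ and all $p$ and $k$, a uniformly random set $S$ of $k$ nodes satisfies*

$$\mathbb E\,\Gamma(S)\ge\mathsf{OPT}-10k^{1/3}n^{2/3}-\frac{6pn^2}{k}.$$

Let $Q_\epsilon(n,k,p)$ be the least worst-case expected number of edge queries with which $(1-1/e)\mathsf{OPT}-\epsilon n$ can be guaranteed in expectation. Since $\log(en/k)\le pn/k+\log(e/p)$, Theorem 1 gives $Q_\epsilon=O_\epsilon(pn^2/k+n\log(e/p))$. Combining this with Theorems 2 and 3 gives the following.

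**Corollary 1.** *There is an absolute constant $c>0$ such that, for each fixed $0<\epsilon\le10^{-5}$:*

1. *If $k\le cpn/\log(e/p)$, then $Q_\epsilon=\Theta_\epsilon(pn^2/k)$.*
2. *For all larger $k$, we have $Q_\epsilon=O_\epsilon(n\log(e/p))$, and $Q_\epsilon\ge cpn^2/k$ as long as $k\le cpn$.*
3. *If $12pn/\epsilon\le k\le(\epsilon/20)^3n$, then $Q_\epsilon=0$.*

## 5. Discussion and future directions

At a fixed additive tolerance, seeds and network data are substitutes, even though the benchmark $\mathsf{OPT}$ rises with the budget. In the first range of Corollary 1, the budget times the required number of queries is of order $pn^2$.

Our bounds do not match everywhere. For $k$ between order $pn/\log(e/p)$ and $cpn$, they differ by a factor of at most $O_\epsilon(\log(e/p))$. We prove no lower bound for $k>cpn$, and we have not optimized the constants or the dependence on $\epsilon$. The proofs of Theorems 1 and 3 use the component structure of undirected graphs, so directed networks would need different arguments.

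## Appendix A. Proofs

### A.1. Proof of Lemma 1: Covering the large components

Fix $G_p$. A small component that meets $S'$ also meets $S$ with probability at least $1-\delta$. Each of the $k$ final nodes lands in a given large component with probability at least $\delta\tau/n$, independently. That component is therefore missed with probability at most $e^{-\delta\kappa}\le\delta$. So every node counted by $X(S',G_p)$ adopts with probability at least $1-\delta$. Averaging over $G_p$ proves the claim. ∎

### A.2. Proof of Lemma 2: Exactness of the simulation

Let $A_0$ be an independent $p$-sample of $E_0$. Let $H^+$ be the output when $A_0$ is also included in step 3. An edge of $H^+$ that is not in $H$ joins two anchored nodes of $V_0$, and both already lie in large components of $F$. Hence $X(S,H^+)=X(S,H)$, and it suffices to show that $H^+$ has the law of $G_p$.

Condition on step 1. An edge with a free endpoint has exactly one chance to enter $D$, in step 2. Every other edge has exactly one chance, in step 3. Thus $D$ is a $p$-sample of $E$, and $H^+$ is obtained from $F$ by adding each edge $uv\in E$ independently with probability $r_{uv}$.

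Now construct $G_p$ as follows. Give each ordered pair of adjacent nodes an independent Poisson process of rate one on $[0,p/2]$. Give each edge an independent coin that fails with probability $(1-p)e^p$. Declare an edge present if either of its two processes has a point or its coin succeeds. Each edge is then absent independently with probability $e^{-p}(1-p)e^p=1-p$.

Run step 1 using the superposition of the processes $(v,w)$, over neighbors $w$, as the clock of $v$. A point of the process $(v,w)$ stands for a query that returns $w$. This reveals the processes of $v$ up to the stopping time $t_v$. By the strong Markov property, applied node by node, the unrevealed parts are conditionally independent Poisson processes. For an edge $uv$, these parts are empty and the coin fails with probability

$$e^{-(p-t_u-t_v)}(1-p)e^p=1-r_{uv},$$

independently over edges. So $G_p$ and $H^+$ have the same conditional law given step 1. ∎

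### A.3. Proof of Lemma 3: Counting the queries

The expected cost of STORE is at most $\sum_{j\ge1}T_j|V_j|\cdot4ps_j\le4Tp\tau n$.

Just before any query of $v\in V_j$ in step 1 of SIMULATE, its component has fewer than $s_j\le d_v/2$ nodes. Given the past, the query therefore merges two components with probability at least $1/2$. There are fewer than $n$ merges, so step 1 makes at most $2n$ expected queries.

By optional stopping, that expected number equals $\mathbb E\sum_vd_vt_v$. Free nodes have $t_v=p/2$, so the expected cost of step 2 is

$$\mathbb E\sum_{v\text{ free}}pd_v\le2\,\mathbb E\sum_vd_vt_v\le4n.$$

Steps 3 and 4 make no queries. ∎

### A.4. Proof of Lemma 4: Concentration at one level

Assume $p<1$, since otherwise $Y$ is constant. For $z\ge0$, define $p_z$ by $p_z/(1-p_z)=e^zp/(1-p)$. Write $\mathbb E_z$ for expectation when $A$ is a $p_z$-sample of $E'$. Let $\psi(\theta)=\log\mathbb Ee^{\theta Y}$.

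*Step 1: $\psi'(\theta)\le\mathbb E_{2\tau\theta}Y$.* The derivative $\psi'(\theta)$ is the mean of $Y$ under the law of $A$ reweighted by $e^{\theta Y}$. Adding one edge increases $Y$ by an amount in $[0,2\tau]$, because only the nodes of at most two small components can become counted. Under the reweighted law, the conditional odds of an edge given all other edges are therefore at most $e^{2\tau\theta}p/(1-p)$. By averaging, its conditional probability given any subset of the other edges is at most $p_{2\tau\theta}$.

Revealing the edges one at a time now couples the reweighted sample to a $p_{2\tau\theta}$-sample that contains it. Since $Y$ is increasing in $A$, the claim follows.

*Step 2: $\frac{d}{dz}\mathbb E_zY\le n\sqrt M/2$.* Fix a node $x$, and let $I_x$ indicate that $x$ is counted in $Y$. Determine $I_x$ by the following search. Start with $W$ equal to the component of $x$ in $B$. While $|W|<\tau$ and some unexamined edge of $E'$ leaves $W$, examine the first such edge in a fixed order. If it is in $A$, add to $W$ the $B$-component of its other endpoint.

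At the end, either $|W|\ge\tau$ or $W$ is the whole component of $x$. So the transcript of the search determines $I_x$. Suppose that it examines $\ell$ edges and finds $b$ of them present. Each success adds at least $\tau/M$ nodes, so $b\le M$.

Such a transcript has probability $p_z^b(1-p_z)^{\ell-b}$, whose logarithmic derivative in $z$ is $b-\ell p_z$. This quantity is a stopped sum of centered Bernoulli variables. Hence

$$\mathbb E_z(b-\ell p_z)=0,\qquad\mathbb E_z(b-\ell p_z)^2=p_z(1-p_z)\,\mathbb E_z\ell\le\mathbb E_zb\le M.$$

By the Cauchy–Schwarz inequality,

$$\frac d{dz}\mathbb E_zI_x=\mathbb E_z\big[(I_x-\tfrac12)(b-\ell p_z)\big]\le\tfrac12\sqrt M.$$

Summing over $x$ proves the claim.

The two steps give $\psi'(\theta)\le\mathbb EY+\theta n\tau\sqrt M$. Integrating from zero completes the proof. ∎

### A.5. Proof of Lemma 5: Replacing one level at a time

For $0\le j\le J$, run SIMULATE with $A_1,\dots,A_j$ chosen from the stored sets and with new independent $p$-samples as $A_{j+1},\dots,A_J$. Let $\Gamma^{(j)}(S)$ be the mean of $X(S,H)$ given the stored sets. Then $\Gamma^{(J)}=\widetilde\Gamma$, and $\Gamma^{(0)}=\Gamma_\tau$ by Lemma 2.

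Fix $j\ge1$. Implement step 4 by giving every edge of $G$ an independent uniform variable in advance. Let $\zeta$ consist of these variables, the randomness of steps 1 and 2, and the inputs $A_i$ for $i\ne j$. The variable $\zeta$ is generated in the same way for $\Gamma^{(j)}$ and $\Gamma^{(j-1)}$, and it is independent of $A_j^1,\dots,A_j^{T_j}$.

Given $\zeta$, the output is $B\cup(A_j\cap E')$. Here $B\supseteq F$ is a fixed graph, and $E'$ is the fixed set of edges in $E_j$ that have two anchored endpoints and pass the test in step 4. Define

$$\Delta_\zeta(S)=\frac1{T_j}\sum_{i=1}^{T_j}X\big(S,B\cup(A_j^i\cap E')\big)-\mathbb E_A\,X(S,B\cup A),$$

where $A$ is a $p$-sample of $E'$. Then $\Gamma^{(j)}(S)-\Gamma^{(j-1)}(S)$ is the conditional mean of $\Delta_\zeta(S)$ given the stored sets. By Jensen's inequality,

$$\mathbb E\max_{|S|\le k}\big(\Gamma^{(j)}(S)-\Gamma^{(j-1)}(S)\big)\le\mathbb E\max_{|S|\le k}\Delta_\zeta(S). \tag{2}$$

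Condition on $\zeta$. Call a component of $B$ a *block* if it has at least $s_j$ nodes. Every endpoint of an edge in $E'$ is anchored and has level at most $j$, so it lies in a block. The other components of $B$ contribute equally to both terms of $\Delta_\zeta(S)$. Thus $\Delta_\zeta(S)$ depends on $S$ only through the set of blocks that $S$ meets.

There are $N\le n/s_j=2^jk/\kappa$ blocks. Since $\kappa\ge5$, the number $K$ of sets of at most $k$ blocks satisfies

$$\log K\le\log\binom{N+k}{k}\le k\log\big(e(1+2^j/5)\big)\le2jk.$$

Apply Lemma 4 with $M=2^j$ to the $T_j$ independent stored sets. It gives $\log\mathbb E[e^{\theta\Delta_\zeta(S)}\mid\zeta]\le\theta^2\sigma^2/2$, where $\sigma^2=n\tau2^{j/2}/T_j$. The expected maximum of $K$ such variables is at most $\theta^{-1}\log K+\theta\sigma^2/2$ for every $\theta>0$. Optimizing over $\theta$, we find that (2) is at most

$$\sqrt{2\sigma^2\cdot2jk}=2n\sqrt{\kappa/T}\,\sqrt j\,2^{-j/4}.$$

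By Cauchy–Schwarz,

$$\sum_{j\ge1}\sqrt j\,2^{-j/4}\le\Big(\sum_{j\ge1}2^{-j/4}\Big)^{1/2}\Big(\sum_{j\ge1}j2^{-j/4}\Big)^{1/2}<14.$$

Summing (2) over $j$ bounds the total by $28n\sqrt{\kappa/T}\le\delta n$. ∎

### A.6. Proof of Lemma 6: Multiplicative weights

We have $0\le g_r(v)\le k\tau=\kappa n$, so $\eta g_r(v)\le\delta$. Also $\langle g_r,\pi_r\rangle\le n$, because $kx(1-x)^{k-1}\le1$ on $[0,1]$. Using $e^x\le1+x+x^2$ for $0\le x\le1$,

$$\log\sum_v\pi_r(v)e^{\eta g_r(v)}\le(1+\delta)\eta\langle g_r,\pi_r\rangle\le\eta\langle g_r,\pi_r\rangle+\eta\delta n.$$

Let $\Phi_r=\sum_v\pi^\star(v)\log(\pi^\star(v)/\pi_r(v))$. Then $\Phi_r\ge0$ and $\Phi_1=\log(n/k)$. The update rule and concavity give

$$\Phi_r-\Phi_{r+1}\ge\eta\langle g_r,\pi^\star-\pi_r\rangle-\eta\delta n\ge\eta\big(\phi_{H_r}(\pi^\star)-\phi_{H_r}(\pi_r)-\delta n\big).$$

Summing over $r$ bounds the average loss by $\log(n/k)/(\eta R)+\delta n\le2\delta n$. ∎

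### A.7. Proof of Theorem 1: Combining the losses

Let $\Lambda$ be an optimal seed set, let $\pi^\star$ be uniform on $\Lambda$, and put $\alpha=1-(1-1/k)^k$. A component that meets $\Lambda$ has $\pi^\star(C)\ge1/k$, so $\phi_H(\pi^\star)\ge\alpha X(\Lambda,H)$ for every $H$. Averaged over the randomness of STORE, the inputs to any one stored simulation are independent $p$-samples. Lemma 2 therefore gives

$$\mathbb E\,\phi_{H_r}(\pi^\star)\ge\alpha\Gamma_\tau(\Lambda)\ge\alpha\,\mathsf{OPT}.$$

Given the stored sets, $H_r$ is independent of $\pi_r$. Together with Lemma 6, this shows that

$$\mathbb E\,\widetilde\Gamma(S')=\frac1R\sum_{r=1}^R\mathbb E\,\phi_{H_r}(\pi_r)\ge\alpha\,\mathsf{OPT}-2\delta n.$$

Lemma 5 gives $\mathbb E\,\Gamma_\tau(S')\ge\alpha\,\mathsf{OPT}-3\delta n$. By Lemma 1 and monotonicity of $\Gamma$, the output has expected spread at least $\alpha\,\mathsf{OPT}-4\delta n=\alpha\,\mathsf{OPT}-\epsilon n$.

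By Lemma 3, the expected number of queries is at most $4T\kappa\,pn^2/k+6nR$. Substituting (1) gives the stated bound.

For the running time, generate each $A_j^i$ by geometric jumps through the concatenated lists of $V_j$. There are $\sum_jT_j\le4\tau T=O_\epsilon(n)$ stored sets. Pad each list with unqueried blank positions to length $4s_j$. This at most doubles the expected number of jumps and lets each position be located in constant time. So STORE takes expected time $O_\epsilon(n+pn^2/k)$.

Each of the $R$ rounds reads $O(n+p\tau n)$ edges in expectation. It spends a further $O_\epsilon(n\log n)$ time on updating weights and maintaining components, relabeling the smaller component at each merge. ∎

### A.8. Proof of Theorem 2: Hiding $k$ rings of cliques

Put

$$L=\lceil64/\mu\rceil,\qquad c_\mu=\frac1{256L^6},\qquad h=kL(L+1),\qquad d=\Big\lfloor\frac n{2h}\Big\rfloor,\qquad\gamma=\frac{4L}{pd^2}.$$

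The assumption $k\le c_\mu pn$ implies $d\ge n/(4h)$ and $pd\ge16L$. In particular, $d\ge16L$ and $\gamma\le1/4$. Also $\epsilon\le1/L^2$.

*The instance.* Start with $h$ cliques of size $2d$, leaving all other nodes isolated. Clique $i$ has nodes $(i,a)$ for $1\le a\le2d$. Its two *halves* are given by $a\le d$ and $a>d$. Choose $k$ disjoint cyclically ordered $L$-tuples of cliques uniformly at random, and call them *rings*.

For each ring, independently choose a $\gamma$-sample $P$ of the pairs $(a,b)$ with $a\le d<b$. For each $(a,b)\in P$ and each clique $i$ of the ring, with successor $i'$, replace the edge $\{(i,a),(i,b)\}$ by $\{(i,a),(i',b)\}$.

Every clique node still has exactly one neighbor with each second coordinate other than its own. Order its list by that coordinate. The graph is simple, the degrees are unchanged, and only the rewired entries of the lists are altered.

*The optimum.* Fix a ring. Suppose that the active edges inside one half form no component with more than $d/2$ nodes. Then some union of components has between $d/4$ and $3d/4$ nodes, and no active edge joins it to the rest of the half. This has probability at most $2^de^{-3pd^2/16}\le e^{-L}$.

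Condition on the edges inside the halves, and suppose that all $2L$ halves have a component with more than $d/2$ nodes. Arrange the halves in a cycle, in which consecutive halves are joined alternately by rewired and original edges. Between the components of two consecutive halves there are at least $d^2/4$ pairs of nodes. Averaging also over $P$, each of these pairs is an active edge independently with probability at least $\gamma p$. So the two components have no active edge between them with probability at most $e^{-\gamma pd^2/4}=e^{-L}$.

With probability at least $1-4Le^{-L}\ge1/2$, one component therefore contains at least $Ld$ of the ring's $2Ld$ nodes. Seeding one uniformly random node in each ring shows that

$$\mathbb E\,\mathsf{OPT}\ge kLd/4. \tag{3}$$

*The algorithm.* Put $q=k/\gamma$, and suppose that an algorithm makes at most $q/L$ expected queries on every input. Truncate it by returning a fixed seed set whenever it is about to exceed $q$ queries. By Markov's inequality, this changes its output with probability at most $1/L$.

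Fix the index of a ring, and let $G^-$ be the instance with that ring left unrewired. Condition on the other rings, their samples $P$, and the algorithm's coins. This fixes the truncated run on $G^-$. The omitted ring is uniform among at least $kL^2$ remaining cliques. Hence a given clique belongs to it with probability at most $1/(kL)$, and a given list entry is altered by it with probability at most $\gamma/(kL)$.

The run on $G^-$ thus queries an altered entry with probability at most $q\gamma/(kL)=1/L$. It places a seed in the omitted ring with probability at most $k/(kL)=1/L$. If it queries no altered entry, it coincides with the truncated run on the actual instance. So the original algorithm seeds this ring with probability at most $3/L$.

A seed outside the rings reaches at most $2d$ nodes. The algorithm's expected spread is therefore at most

$$2kd+k\cdot\frac3L\cdot2Ld=8kd.$$

By (3), $\mu\,\mathbb E\,\mathsf{OPT}\ge16kd$. The shortfall is at least $8kd\ge2n/(L(L+1))>\epsilon n$, so the guarantee fails on some instance. A successful algorithm must therefore make more than

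$$\frac qL=\frac{kpd^2}{4L^2}\ge\frac{pn^2}{256L^6k}$$

expected queries on some input. ∎

### A.9. Proof of Lemma 7: Counting nodes with three heavy branches

The *branches* at $v$ are the components that remain when $v$ is deleted from $C(v)$. Call a branch *heavy* if it has at least $s/3$ nodes, and let $Z_v$ be the number of heavy branches at $v$. We first record two deterministic facts about a component $C$ with $|C|\ge s$.

*(i) At most one node of $C$ has $Z_v=0$.* Take distinct $u,v\in C$. Following a shortest path to $\{u,v\}$ shows that every node lies in the branch at $u$ containing $v$, or in the branch at $v$ containing $u$. One of these two branches has at least $s/2$ nodes.

*(ii) At most $3|C|/s$ nodes of $C$ have $Z_v\ge3$.* Take a depth-first search tree of $C$, and mark the nodes whose subtrees have at least $s/3$ nodes. The marked nodes form a rooted tree. Its leaves have disjoint subtrees in the search tree, so there are at most $3|C|/s$ of them. In a depth-first search tree, each branch at $v$ that avoids the root is the subtree of a single child of $v$. So a node with $Z_v\ge3$ has at least two marked children. There are fewer such nodes than leaves of the marked tree.

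Now fix $v$ and condition on $G_p-v$. The components $B_i$ of this graph attach to $v$ independently, with probabilities $q_i\le p|B_i|$. Define the conditional probabilities

$$y=\mathbb P\big(Z_v\ge1,\ |C(v)|\le t\big),\qquad f=\mathbb P\big(Z_v\ge3,\ |C(v)|\le3t\big).$$

We claim that

$$y\le3pt+(13f)^{1/3}. \tag{4}$$

Assume $y>3pt$, since otherwise there is nothing to prove. Let $I=\{i:s/3\le|B_i|\le t\}$. Then $\sum_{i\in I}q_i\ge y$, and $q_i\le pt<1$ for $i\in I$.

An outcome is the set of components attached to $v$. Take an outcome with $Z_v\in\{1,2\}$ and $|C(v)|\le t$, and attach an ordered pair $i,i'$ of distinct further components from $I$. This multiplies its probability by at least $q_iq_{i'}$. The sum of these products over the available pairs is at least $(y-2pt)(y-3pt)$. Each resulting outcome has $Z_v\in\{3,4\}$ and $|C(v)|\le3t$, and it arises in at most $12$ ways. Hence

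$$(y-3pt)^2\,\mathbb P\big(Z_v\in\{1,2\},\ |C(v)|\le t\big)\le12f.$$

The remaining outcomes counted by $y$ have probability at most $f$. So $(y-3pt)^3\le(y-3pt)^2y\le13f$, which proves (4).

Average over $G_p-v$ and over a uniformly random $v$. By (i), the mean of $y$ is at least $a(s,t)-1/s$, since there are at most $n/s$ components with at least $s$ nodes. A node with $Z_v\ge3$ has $|C(v)|\ge s$, so by (ii) the mean of $f$ is at most $3a(s,3t)/s$. Jensen's inequality applied to (4) gives

$$a(s,t)\le\frac1s+3pt+\Big(\frac{39\,a(s,3t)}s\Big)^{1/3}.$$

The last term is the geometric mean of $a(s,3t)/2$, $\sqrt{78/s}$ and $\sqrt{78/s}$. Bounding it by their arithmetic mean yields

$$a(s,t)\le\frac7{\sqrt s}+3pt+\frac16\,a(s,3t).$$

Iterating, and using $a\le1$ to discard the remainder,

$$a(s,t)\le\frac7{\sqrt s}\sum_{i\ge0}6^{-i}+3pt\sum_{i\ge0}2^{-i}\le\frac9{\sqrt s}+6pt.\qquad∎$$

### A.10. Proof of Theorem 3: Random seeding

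Let $s=(n/k)^{2/3}$, and let $U$ be the expected number of nodes in components of $G_p$ with at least $s$ nodes. Any $k$ seeds reach at most $ks$ nodes outside these components, so $\mathsf{OPT}\le U+ks$.

A uniformly random $k$-set misses a component $C$ with probability at most $e^{-k|C|/n}$. This equals $\mathbb P(\xi\ge|C|)$, where $\xi$ is an independent exponential variable with mean $n/k$. By Lemma 7,

$$U-\mathbb E\,\Gamma(S)\le\sum_v\mathbb P\big(s\le|C(v)|\le\xi\big)=n\,\mathbb E\,a(s,\xi)\le\frac{9n}{\sqrt s}+\frac{6pn^2}k.$$

Finally, $ks+9n/\sqrt s=10k^{1/3}n^{2/3}$. ∎
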